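# GLOBALLY MINIMIZING RELAXATION SCHEDULES FOR GENERALIZED PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chrétien and Hero showed that the scheme

$$x^{k+1}\in\operatorname{argmin}_{y}\ f(y)+\lambda_k\Psi(x^k,y)$$

globally minimizes every continuous inf-compact function when $\lambda_k\to0$. We ask how fast $\lambda_k$ must vanish when compactness is removed, and give necessary and sufficient conditions. For the classical quadratic kernel and nondecreasing step sizes $h_k=1/\lambda_k$, every continuous function is minimized if and only if

$$\sum_k\Big(\frac{h_k}{h_1+\dots+h_k}\Big)^2=\infty .$$

Thus $\lambda_k=\exp(-k^\alpha)$ succeeds exactly when $\alpha\ge1/2$. For nonincreasing log-convex schedules, the exact worst-case error after $N$ steps is an explicit product. We also obtain sharp conditions for general distance-like kernels, for semialgebraic objectives, and for entropic methods on the nonnegative orthant.

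**Keywords:** proximal point algorithm, global optimization, relaxation schedule, worst-case analysis, semialgebraic functions, entropic methods

**AMS:** 90C26, 90C30, 65K05

## 1. Introduction

We consider the minimization of a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ by the recursion

$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\ f(y)+\lambda_k\Psi(x^k,y),\tag{1.1}$$

in which $\Psi$ is distance-like and the *schedule* $(\lambda_k)$ is fixed in advance. Our aim is to identify the schedules for which $f(x^k)\to\inf f$, whatever the objective and the starting point.

The case $\Psi(x,y)=\|x-y\|^2$ goes back to Martinet [13] and Rockafellar [14]. Write $h_k=1/\lambda_k$ and $H_k=h_1+\dots+h_k$. For convex $f$, Güler [9] proved that $H_k\to\infty$ suffices. Taylor, Hendrickx and Glineur [15] showed that the exact worst-case error after $N$ steps is $D^2/(2H_N)$, where $D$ is the initial distance to a minimizer. Global convergence is also known under structural substitutes for convexity, such as prox-convexity [8] or a local Kurdyka–Łojasiewicz condition [6].

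For merely continuous $f$, Chrétien and Hero [4, Theorem 3.5] proved that any schedule tending to zero works, provided that $f$ is inf-compact. The more recent global methods of Heaton, Wu Fung and Osher [12] and of Zhang et al. [18] assume, respectively, a compact sublevel set and coercivity. Remark 2 of [4] supports the compactness hypothesis with an example in which $\lambda_k$ is constant. For entropic kernels, [4, Theorem 5.2] adds a safeguard that bounds $\lambda_k$ in terms of the current iterate.

Both precautions address the same difficulty. The price of jumping to a better point $z$ is $\lambda_k\Psi(x^k,z)$, and the iterates may recede from $z$ fast enough that this price never becomes small. We determine when they can do so.

- For every kernel considered in [4, Section 2], a nonincreasing schedule fails exactly when it admits an escape path of finite cost (Theorem 3.2).
- For $\Psi=\|x-y\|^p$ and arbitrary schedules, success is equivalent to the divergence of an explicit series. Its partial sums control the error, and if it converges there is a $C^\infty$ counterexample (Theorem 4.2).
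- For $p=2$ and nonincreasing log-convex schedules, the nonconvex counterpart of $D^2/(2H_N)$ is exactly
$$\lambda_1D^2\prod_{k=1}^{N-1}\frac{4\lambda_k\lambda_{k+1}}{(\lambda_k+\lambda_{k+1})^2}\tag{1.2}$$
(Theorem 4.4).
- For $p=2$ and semialgebraic objectives, the sharp condition is that $h_k/H_k^\gamma$ be unbounded for every $\gamma\in(0,1)$ (Theorem 5.2).
- For entropic kernels and locally Lipschitz inf-compact objectives, the safeguard can be replaced by a sharp condition on the schedule alone (Theorem 5.3). For the Kullback–Leibler kernel it reads $\limsup h_k/H_k=1$, so even geometric schedules fail.

To our knowledge, these characterizations and formula (1.2) are new. They resemble Hajek's criterion for simulated annealing [10], except that here the parameter must decrease quickly enough. As in [4], the subproblems are solved globally, and we make no claim about the cost of solving them.

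Section 2 fixes the setting. Section 3 treats general kernels, and Section 4 treats powers of the norm. Section 5 contains the semialgebraic and entropic results. One lemma is proved in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $u=(1,0,\dots,0)$, and $t_+=\max(t,0)$. A function is inf-compact if its sublevel sets are compact. Balls are closed and have positive radius, and $\Psi(x,B)=\min_{z\in B}\Psi(x,z)$. We write $\zeta\in\hat\partial f(x)$ if $f(y)\ge f(x)+\langle\zeta,y-x\rangle+o(\|y-x\|)$.

## 2. Global schedules

Except in Section 5.2, we keep the hypotheses of [4] on the kernel.

**ASSUMPTIONS 1.**
(i) $\Psi$ is continuous and nonnegative on $\mathbb R^{2n}$, and $\Psi(x,y)=0$ if and only if $x=y$.
(ii) $\Psi(x,y)\to\infty$ as $\|x-y\|\to\infty$.
(iii) $\lambda_k>0$ for all $k\ge1$.

**DEFINITION 2.1.** *A **run** on $f$ is a sequence $(x^k)_{k\ge1}$ satisfying (1.1). A schedule is **global** for a class of functions if $f(x^k)\to\inf f$ for every $f$ in the class and every run on $f$. When no class is named, we mean the continuous functions that attain their infimum.*

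For this default class, runs exist from every starting point by (ii). Our positive results rest on the following standard inequalities.

**LEMMA 2.2.** *Let $(x^k)$ be a run on any function $f$, let $z\in\mathbb R^n$, and put*

$$e_k=f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})-f(z).$$

*Then $f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le f(x^k)$, and*

$$e_k\le\lambda_k\Psi(x^k,z),\qquad e_{k+1}\le f(x^{k+1})-f(z)=e_k-\lambda_k\Psi(x^k,x^{k+1}).\tag{2.1}$$

*Proof.* In each subproblem, compare the minimizer with $z$ and with the current iterate. □

**REMARK 1.** No schedule with $\lambda=\inf_k\lambda_k>0$ is global. Take $f$ with $\min f=-1$ that vanishes outside a ball $B$, and start where $\lambda\Psi(x^1,B)>1$. The only run is constant. This $f$ can be chosen either $C^\infty$ or continuous and semialgebraic. When constructing counterexamples, we may therefore assume $\inf_k\lambda_k=0$.

## 3. Convergence analysis for general kernels

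### 3.1. Main result

**DEFINITION 3.1.** *An **escape** for $(\lambda_k)$ is a sequence $(y^k)$ such that, for some ball $B$,*

$$\sum_k\lambda_k\Psi(y^k,y^{k+1})<\infty\qquad\text{and}\qquad\liminf_k\lambda_k\Psi(y^k,B)>0 .$$

**THEOREM 3.2.** *A nonincreasing schedule is global if and only if it admits no escape.*

*Proof.* *First part.* Suppose that a run satisfies $f(x^k)\downarrow c>\inf f$. By continuity, $f\le c-\delta$ on some ball $B$, with $\delta>0$. Lemma 2.2 gives $\lambda_k\Psi(x^k,B)\ge\delta$ and $\sum_k\lambda_k\Psi(x^k,x^{k+1})\le f(x^1)-c$. The run is thus an escape.

*Second part.* Let $(y^k)$ be an escape. By Remark 1 we may assume $\lambda_k\to0$, which forces $\|y^k\|\to\infty$. The numbers

$$E_k=\sum_{j\ge k}\big(\lambda_j\Psi(y^j,y^{j+1})+2^{-j}\big)$$

decrease strictly to zero. Choose $\delta>0$ and $K$ such that $E_K<\delta$ and $\lambda_k\Psi(y^k,B)\ge2\delta$ for $k\ge K$. The set $S=\{y^k:k\ge K\}$ is locally finite and disjoint from $B$.

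For $a\in S$, let $m(a)$ be the last index $k$ with $y^k=a$. Put $v(a)=E_{m(a)}$, and let $P(a)$ be the finite set $\{x\in S:m(x)<m(a)\}$. Define

$$g_a(y)=v(a)+\|y-a\|+\delta\max_{x\in P(a)}\Big(1-\frac{\Psi(x,y)}{\Psi(x,a)}\Big)_+,$$

where an empty maximum is zero. Let $w:\mathbb R^n\to[-\delta,\delta]$ be continuous, equal to $\delta$ outside $B$ and to $-\delta$ at its center. Set

$$f=\min\Big(w,\ \min_{a\in S}g_a\Big).$$

Locally only finitely many $g_a$ matter, so $f$ is continuous, and $\min f=-\delta$.

Moreover, $f=v$ on $S$. Indeed, for $x\in S$ we have $g_x(x)=v(x)<\delta$. If $m(a)<m(x)$, then $g_a(x)\ge v(a)>v(x)$. If $m(a)>m(x)$, then $x\in P(a)$ and so $g_a(x)\ge\delta$.

We claim that every run from $x^1=y^K$ satisfies $x^k\in S$ and $m(x^k)\ge k$. This holds for $k=1$. Assume it for $k$, and write $x=x^k$, $y=x^{k+1}$. Since

$$\lambda_k\Psi(x,B)\ge\lambda_{m(x)}\Psi(x,B)\ge2\delta,$$

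every point of $B$ gives the subproblem a value at least $\delta>f(x)$. Hence $y\notin B$. As $f(y)\le f(x)<\delta$, we have $f(y)=g_a(y)$ for some $a$ with $v(a)\le v(x)$.

If $a=x$, then $g_x(y)\le v(x)$ forces $y=x$. Otherwise $x\in P(a)$. With $b=\lambda_k\Psi(x,a)$ and $\theta=\Psi(x,y)/\Psi(x,a)$, we get

$$f(y)+\lambda_k\Psi(x,y)\ \ge\ \|y-a\|+v(a)+\delta(1-\theta)_++\theta b\ \ge\ \|y-a\|+\min\big(v(a)+\delta,\ v(a)+b\big).$$

The first entry of this minimum exceeds the value of the subproblem at $x$, and the second is its value at $a$. Optimality therefore gives $y=a$. In both cases $y\in S$ and $m(y)\ge m(x)$.

It remains to consider $m(x)=k$. Then $x=y^k$, and

$$f(y^{k+1})+\lambda_k\Psi(x,y^{k+1})\le E_{k+1}+\lambda_k\Psi(y^k,y^{k+1})<E_k=f(x).$$

So $y\ne x$ and $m(y)>k$, which proves the claim. Consequently $f(x^k)>0>\min f$ for all $k$. □

### 3.2. Smooth and nonsmooth regularization

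In [4], differentiability of $\Psi$ on the diagonal yields stationarity when $\lambda_k$ has a positive limit. For vanishing schedules, the same property creates escapes.

**COROLLARY 3.3.**
*(i) Every kernel admits a global schedule.*
*(ii) If $\Psi$ is a metric, every schedule with $\inf_k\lambda_k=0$ is global.*
*(iii) If $\Psi(x,\cdot)$ is differentiable at $x$ for every $x$, some nonincreasing schedule tending to zero is not global.*

*Proof.* (i) Let $R(t)=\sup\{\|x-y\|:\Psi(x,y)\le t\}$, which is finite. Recursively put $R_k=k+\sum_{j<k}R(1/\lambda_j)$. Choose $\lambda_k$, no larger than its predecessors, so that $\lambda_k\Psi(x,z)\le1/k$ whenever $\|x\|,\|z\|\le R_k$. If $\sum_k\lambda_k\Psi(y^k,y^{k+1})<\infty$, then $\|y^{k+1}-y^k\|\le R(1/\lambda_k)$ for large $k$. Hence $\|y^k\|\le R_k$ eventually, and $(y^k)$ is not an escape.

(ii) Let $f(x^k)\downarrow c$ and fix $z$. If $k\ge K$ and $\lambda_k=\min_{j\le k}\lambda_j$, then (2.1) and the triangle inequality give

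$$c-f(z)\le\lambda_k\Psi(x^K,z)+\sum_{j\ge K}\lambda_j\Psi(x^j,x^{j+1}).$$

Let $k\to\infty$ along such indices, and then let $K\to\infty$. This gives $c\le f(z)$.

(iii) Fix an integer $i\ge0$. For $t\in[i,i+1]$, let $d(t)$ be the infimum of $\sum_j\Psi(t_ju,t_{j+1}u)$ over finite sequences in $[i,i+1]$ that lead from $i$ to $t$. Then $d(t')\le d(t)+\Psi(tu,t'u)$, so $d$ is continuous. The gradient of $\Psi(x,\cdot)$ vanishes at its minimizer $x$, so the upper right Dini derivative of $d$ is nonpositive everywhere. Hence $d(i+1)\le d(i)=0$.

Concatenating such sequences, with costs at most $2^{-i}$, gives $(y^k)$ on the ray $\mathbb R_+u$ with $\|y^k\|\to\infty$ and $\sum_k\Psi(y^k,y^{k+1})<\infty$. Take $B$ disjoint from the ray. Then $(y^k)$ is an escape for $\lambda_k=1/\min_{j\ge k}\Psi(y^j,B)$. □

## 4. Sharp results for powers of the norm

In this section $\Psi(x,y)=\|x-y\|^p$ with $p>1$. We put $H_0=0$ and

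$$h_k=\lambda_k^{-1/(p-1)},\qquad H_k=\sum_{j\le k}h_j,\qquad \bar h_k=\max_{j\le k}h_j,\qquad\sigma_k=\frac{h_k\bar h_k^{\,p-1}}{H_k^p}.$$

Note that $(h_k/H_k)^p\le\sigma_k\le h_k/H_k$, with equality on the left for nonincreasing schedules.

Given a run, a point $z$ and a number $\ell_1\ge\|x^1-z\|$, put $s_k=\|x^{k+1}-x^k\|$ and $\ell_{k+1}=\ell_k+s_k$. Then (2.1) gives

$$e_k\le\lambda_k\ell_k^p,\qquad e_{k+1}\le e_k-\lambda_ks_k^p.\tag{4.1}$$

### 4.1. The series test

We begin with a lemma that turns a fast run on a convex function into a counterexample.

**LEMMA 4.1.** *Let $g:\mathbb R\to(0,\infty)$ be convex, with $g(t)\to0$ as $t\to+\infty$. Let $(r_k)\subset[0,\infty)$ be a run on $g$ with $r_k\to\infty$ and $\liminf_k\lambda_kr_k^p>0$. Then there are $\delta,R>0$ with the following property. If $\tilde g\ge-\delta$ and $\tilde g=g$ on $[-R,\infty)$, then $(r_ku)$ is the only run on $f(x)=\tilde g(x_1)$ from $r_1u$.*

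*Proof.* Take $0<\delta<\liminf_k\lambda_kr_k^p$. Since $g(r_k)\to0$, some $R>0$ satisfies $\lambda_k(r_k+R)^p>g(r_k)+\delta$ for all $k$. In the $k$-th subproblem, points with $y_1<-R$ are then worse than $r_ku$. Elsewhere the objective of the subproblem coincides with the strictly convex function $g(y_1)+\lambda_k\|y-r_ku\|^p$, whose minimizer is $r_{k+1}u$. □

**THEOREM 4.2.** *A schedule, monotone or not, is global if and only if $\sum_k\sigma_k=\infty$. More precisely:*

*(i) Put $c_p=\min(1,p-1)/(2\cdot3^p)$. For every function $f:\mathbb R^n\to\mathbb R$, every run, every $z$ and every $N\ge1$,*

$$f(x^{N+1})-f(z)\le2\lambda_1\|x^1-z\|^p\exp\Big(-c_p\sum_{k=1}^N\sigma_k\Big).\tag{4.2}$$

*(ii) If $\sum_k\sigma_k<\infty$, there is a bounded Lipschitz $C^\infty$ function $f$ that attains its infimum, and a starting point from which the run is unique and $\lim_kf(x^k)>\min f$.*

The argument is modeled on the weighted Hardy inequality and its dual [11, Chapter IX].

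*Proof.* *First part.* Take $\ell_1=\|x^1-z\|$. We may assume $f(x^{N+1})>f(z)$. In this proof only, redefine $e_{N+1}=f(x^{N+1})-f(z)$. Then (4.1) holds for $k\le N$, and $e_1\ge\dots\ge e_{N+1}>0$. For $j\le k\le N$ we have $e_k\le e_j\le\lambda_j\ell_j^p\le\lambda_j\ell_k^p$. Hence

$$\ell_k^p\ge\bar h_k^{\,p-1}e_k.\tag{4.3}$$

Set

$$A_k=h_1+2H_{k-1},\qquad A'_k=A_k+h_k\le3H_k,\qquad U_k=\ell_k^pA_k^{1-p},\qquad V_k=e_k+U_k.$$

The function $(\ell,A)\mapsto\ell^pA^{1-p}$ is convex and positively homogeneous, hence subadditive (Radon's inequality). Since $A_{k+1}=A'_k+h_k$, it follows that

$$U_{k+1}\le\ell_k^p(A'_k)^{1-p}+\lambda_ks_k^p .$$

Adding the second inequality of (4.1), we obtain

$$V_{k+1}\le V_k-\Delta_k,\qquad \Delta_k=\ell_k^p\big(A_k^{1-p}-(A_k')^{1-p}\big).$$

We bound $\Delta_k$ in two ways. By the mean value theorem and (4.3),

$$\Delta_k\ge(p-1)h_k(A'_k)^{-p}\ell_k^p\ge2c_p\sigma_ke_k .$$

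Since $1-(1-t)^{p-1}\ge\min(1,p-1)\,t$ on $[0,1]$, we also have

$$\Delta_k=U_k\big(1-(1-h_k/A'_k)^{p-1}\big)\ge2c_p\sigma_kU_k .$$

Averaging the two bounds gives $V_{k+1}\le(1-c_p\sigma_k)V_k$. Finally $V_1\le2\lambda_1\ell_1^p$ and $e_{N+1}\le V_{N+1}$, which proves (4.2).

*Second part.* Let $\sum_k\sigma_k<\infty$. By Remark 1 we may assume $\bar h_k\to\infty$, so that $H_k\to\infty$. Since $h_k/H_k\to0$, there is a constant $C$ with $H_{k+1}\le CH_k$ for $k\ge1$. Define a decreasing positive sequence $(v_k)$ by

$$v_k^p=\sum_{i\ge k}\frac{\sigma_i}{H_i}.$$

Exchanging the order of summation gives $\sum_kh_kv_k^p=\sum_i\sigma_i<\infty$. On the other hand,

$$v_k^p\ \ge\ \frac{\bar h_k^{\,p-1}}{C^{p+1}}\sum_{i>k}\frac{h_i}{H_{i-1}^{p+1}}\ \ge\ \frac{\bar h_k^{\,p-1}}{C^{p+1}}\int_{H_k}^\infty\frac{dt}{t^{p+1}}\ =\ \frac{\bar h_k^{\,p-1}}{pC^{p+1}H_k^p}.$$

Put $r_k=\sum_{j<k}h_jv_j$. For $k\ge2$ we have $r_k\ge H_{k-1}v_k\ge H_kv_k/C$, so

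$$r_k^p\ge\frac{\bar h_k^{\,p-1}}{pC^{2p+1}}.$$

Thus $r_k\to\infty$ and $\liminf_k\lambda_kr_k^p>0$.

Choose $0<\eta_k<\min(2^{-k},h_kv_k)$. Let $w$ be a nonincreasing $C^\infty$ function equal to $pv_1^{p-1}$ on $(-\infty,r_2]$ and to $pv_k^{p-1}$ on $[r_k+\eta_k,r_{k+1}]$ for $k\ge2$. Then

$$\int_0^\infty w\le p\sum_kh_kv_k^p+pv_1^{p-1}<\infty .$$

The function $g(t)=\int_t^\infty w$ is therefore positive, convex and Lipschitz, and it tends to zero at $+\infty$. It satisfies

$$g'(r_{k+1})+p\lambda_k(r_{k+1}-r_k)^{p-1}=0,$$

so $(r_k)$ is a run on $g$. Apply Lemma 4.1 with a smooth $\tilde g$ equal to $-\delta$ on $(-\infty,-R-1]$. Along the resulting run, $f(x^k)>0>-\delta=\min f$. □

**REMARK 2.** For $\lambda_k=\exp(-k^\alpha)$ with $0<\alpha\le1$, the ratio $h_k/H_k$ is of order $k^{\alpha-1}$. For $\alpha>1$ it tends to $1$. This schedule is therefore global exactly when $\alpha\ge1-1/p$. No schedule $\lambda_k=k^{-\beta}$ is global. The proof of (4.2) uses only the triangle inequality, so that bound holds in every metric space.

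### 4.2. The exact worst case

The series also matters within the class studied in [4]. Let $W_N$ be the supremum of $f(x^{N+1})-\min f$ over all continuous inf-compact $f$ and all runs that start within distance $1$ of a minimizer. The substitution $f\mapsto D^{-p}f(D\,\cdot)$ maps a run $(x^k)$ to the run $(x^k/D)$. For initial distance $D$, the worst case is thus $D^pW_N$.

**COROLLARY 4.3.** *$W_N\to0$ if and only if $\sum_k\sigma_k=\infty$.*

*Proof.* Sufficiency follows from (4.2). If the series converges, take $f$ from Theorem 4.2(ii) and fix a minimizer $z$. Add $(\|x\|-M)_+$ to $f$, where $M$ exceeds the norms of $z,x^1,\dots,x^{N+1}$. The new function is inf-compact, has the same first $N$ steps, and is still minimized at $z$. After rescaling, this bounds $W_N$ below by a positive constant independent of $N$. □

We now compute $W_N$, in the spirit of performance estimation [7, 15].

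**THEOREM 4.4.** *Let the schedule be nonincreasing, and put $\theta_k=\lambda_{k+1}/\lambda_k$. Let $\tau_k\in[0,1)$ be the unique solution of $1-\tau^p=\theta_k(1+\tau)^p$. Then*

$$W_N\ge\lambda_1\prod_{k=1}^{N-1}(1-\tau_k^p).$$

*Equality holds if the schedule is log-convex, that is, if $(\theta_k)$ is nondecreasing. For $p=2$ one has $\tau_k=(1-\theta_k)/(1+\theta_k)$, which gives (1.2).*

*Proof.* Define $r_1=1$, $t_k=\tau_kr_k$, $r_{k+1}=r_k+t_k$ and $E_k=\lambda_kr_k^p$. By the choice of $\tau_k$,

$$E_{k+1}=(1-\tau_k^p)E_k=E_k-\lambda_kt_k^p.\tag{4.4}$$

The stated product is therefore $E_N$.

*First part.* Consider the continuous inf-compact function

$$f(y)=\max_{k\le N}\big(E_k-\lambda_k\|y-r_ku\|^p\big)_++(\|y\|-r_N)_+ ,$$

for which $\min f=f(0)=0$. If $k<j\le N$, then

$$E_k-E_j=\sum_{i=k}^{j-1}\lambda_it_i^p\le\lambda_k(r_j-r_k)^p,$$

while $E_k\le E_j$ if $k\ge j$. Hence $f(r_ju)=E_j$ for $j\le N$.

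For $k\le N$ we have $f(y)+\lambda_k\|y-r_ku\|^p\ge E_k$ for all $y$. Equality holds at $y=r_ku$ and, when $k<N$, also at $y=r_{k+1}u$. So $r_1u,\dots,r_Nu,r_Nu$ are the first $N+1$ terms of a run, and $W_N\ge E_N$.

*Second part.* Suppose that $(\theta_k)$ is nondecreasing, and put $\mu_k=p\lambda_kt_k^{p-1}$. Then $\tau_{k+1}\le\tau_k$, so $t_{k+1}\le(1+\tau_k)t_k$ and

$$\mu_{k+1}\le\theta_k(1+\tau_k)^{p-1}\mu_k\le\mu_k .$$

Consider any run and any $z$ with $\|x^1-z\|\le1$, and take $\ell_1=1$. We show by induction that

$$e_k-E_k\le-\mu_k(\ell_k-r_k)_+.\tag{4.5}$$

For $k=1$ this follows from (4.1). By convexity, $\lambda_ks_k^p\ge\lambda_kt_k^p+\mu_k(s_k-t_k)$. Together with (4.1), (4.4) and (4.5), this gives

$$e_{k+1}-E_{k+1}\le e_k-E_k-\mu_k(s_k-t_k)\le-\mu_k(\ell_{k+1}-r_{k+1}).$$

If $\ell_{k+1}\ge r_{k+1}$, then (4.5) for $k+1$ follows from $\mu_{k+1}\le\mu_k$. Otherwise it follows from $e_{k+1}\le\lambda_{k+1}\ell_{k+1}^p\le E_{k+1}$. We conclude that $f(x^{N+1})-f(z)\le e_N\le E_N$. □

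**REMARK 3.** The equality covers $\lambda_k=k^{-\beta}$ with $\beta\ge0$, $\lambda_k=\exp(-k^\alpha)$ with $0<\alpha\le1$, and decreasing geometric schedules. For example, when $p=2$, halving $\lambda_k$ at each step multiplies the worst-case error by exactly $8/9$ per step.

## 5. Applications

We now apply the same approach to two settings with more structure. In both, $h_k=1/\lambda_k$ and $H_k=\sum_{j\le k}h_j$.

### 5.1. Semialgebraic objectives

Let $\Psi(x,y)=\|x-y\|^2$. Attouch and Bolte [1] used the Łojasiewicz inequality to study bounded runs. To control unbounded ones, we use a Bochnak–Łojasiewicz inequality at infinity. Its smooth version appears in D'Acunto and Grandjean [5]. The form below is proved in the appendix by the usual curve argument.

**LEMMA 5.1.** *Let $f$ be semialgebraic and $c\in\mathbb R$. There is $\kappa\in(0,1)$ such that*

$$(1+\|x\|)\,\|\zeta\|\ge\kappa\,(f(x)-c)$$

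*whenever $\zeta\in\hat\partial f(x)$ and $0<f(x)-c<\kappa$.*

**THEOREM 5.2.** *A schedule is global for the continuous semialgebraic functions that attain their infimum if and only if*

$$\sup_k\ h_k/H_k^\gamma=\infty\qquad\text{for every }\gamma\in(0,1).\tag{5.1}$$

*Proof.* *First part.* Suppose that $f(x^k)\downarrow c>f(z)$. After a translation, $z=0$. Put $\delta=c-f(0)$ and $\ell_1=1+\|x^1\|$, so that $\ell_k\ge1+\|x^k\|$. By (4.1),

$$\delta+\lambda_ks_k^2\le e_k\le\lambda_k\ell_k^2 .$$

Hence $h_k\le\ell_k^2/\delta$ and $\ell_{k+1}\le2\ell_k$. If $(\ell_k)$ is bounded, so is $(h_k)$, and (5.1) fails.

Assume then that $\ell_k\to\infty$. The run is not eventually constant, so $\varepsilon_k=f(x^k)-c$ is positive for all $k$. Since $2\lambda_k(x^k-x^{k+1})\in\hat\partial f(x^{k+1})$, Lemma 5.1 gives $2\lambda_ks_k\ell_{k+1}\ge\kappa\varepsilon_{k+1}$ for large $k$. With $a=\kappa/4$, Bernoulli's inequality yields

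$$\varepsilon_k\ge\varepsilon_{k+1}+\lambda_ks_k^2\ge\varepsilon_{k+1}\Big(1+a\frac{s_k}{\ell_k}\Big)\ge\varepsilon_{k+1}\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^a .$$

Thus $\varepsilon_k\le C\ell_k^{-a}$ for some $C$ and all $k$.

For large $k$, let $j$ be the last index with $\ell_j\le\ell_k/2$. Then $\ell_j>\ell_k/4$, and the Cauchy–Schwarz inequality gives

$$\frac{\ell_k^2}{4}\le\Big(\sum_{i=j}^{k-1}s_i\Big)^2\le H_k\sum_{i\ge j}\lambda_is_i^2\le H_k\varepsilon_j\le4^aCH_k\ell_k^{-a}.$$

Therefore $h_k\le\ell_k^2/\delta=O\big(H_k^{2/(2+a)}\big)$, and again (5.1) fails.

*Second part.* Suppose that $h_k=O(H_k^\gamma)$ for some $\gamma\in(0,1)$. By Remark 1 we may assume $H_k\to\infty$. Then $H_k/H_{k-1}\to1$. Increasing $\gamma$ if necessary, write $\gamma=2/(2+a)$ with $a>0$ rational.

Let $g(t)=t^{-a}$ for $t\ge1$ and $g(t)=1-a(t-1)$ for $t\le1$. The run on this convex function from $r_1=1$ is increasing and satisfies $r_{k+1}-r_k=\frac a2h_kr_{k+1}^{-1-a}$. Hence

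$$r_{k+1}^{2+a}-r_k^{2+a}\ge r_{k+1}^{1+a}(r_{k+1}-r_k)=\frac a2h_k .$$

It follows that $r_k^2\ge(aH_{k-1}/2)^\gamma$, so $r_k\to\infty$ and $\liminf_k\lambda_kr_k^2>0$. Apply Lemma 4.1 with a continuous $\tilde g$ that is affine on $[-R-1,-R]$ and equal to $-\delta$ further left. □

For example, $\lambda_k=k^{-\log k}$ is global for semialgebraic functions, although by Theorem 4.2 it fails on some $C^\infty$ function. Each schedule $\lambda_k=k^{-\beta}$ fails on some semialgebraic function.

### 5.2. Entropic methods

We now minimize over $\mathbb R^n_+$, starting in $\mathbb R^n_{++}$, with

$$\Psi(x,y)=\sum_{i=1}^nx_i\,\phi(y_i/x_i).$$

**ASSUMPTIONS 2.** The function $\phi$ is strictly convex and $C^1$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi'(0^+)=-\infty$. We set $\phi(0)=\phi(0^+)\in(0,\infty]$.

See [16] for the convex theory of these methods. Let $\mathcal L$ be the class of locally Lipschitz inf-compact functions on $\mathbb R_+^n$. Runs on $f\in\mathcal L$ exist, and they remain in $\mathbb R^n_{++}$ because $\phi'(0^+)=-\infty$.

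These runs are bounded, but $\Psi(x^k,z)$ can still diverge as they approach the boundary. Chen, Li and So [3] studied a related trapping effect for Bregman methods. Let $\psi:(-\infty,0]\to(0,1]$ be the inverse of $\phi'$ on $(0,1]$, and put

$$q_k(L)=\prod_{j<k}\psi(-Lh_j).$$

**THEOREM 5.3.** *Under Assumptions 2, a schedule is global for $\mathcal L$ if and only if*

$$\liminf_k\ \lambda_k\,\phi'\big(1/q_k(L)\big)=0\qquad\text{for every }L>0.\tag{5.2}$$

*Proof.* *First part.* Assume (5.2). A run stays in a compact sublevel set. Let $L>0$ be a Lipschitz constant for $f$ on a neighborhood of that set in $\mathbb R^n_+$. Increasing the $i$-th coordinate of $x^{k+1}$ cannot improve the subproblem, so

$$L+\lambda_k\phi'(x_i^{k+1}/x_i^k)\ge0 .$$

Hence $x_i^k\ge x_i^1q_k(L)$.

Fix $z\in\mathbb R^n_{++}$, and choose $L'\ge L$ with $\psi(-L'h_1)\le\psi(-Lh_1)\min_i(x_i^1/z_i)$. Then $z_i/x_i^k\le1/q_k(L')$ for $k\ge2$. Convexity gives $\phi(t)\le t\phi'(t)$ for $t\ge1$. So if $x_i^k\le z_i$, then

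$$x_i^k\,\phi(z_i/x_i^k)\le z_i\,\phi'\big(1/q_k(L')\big).$$

The terms with $x_i^k>z_i$ are uniformly bounded, and $\phi'(1/q_k(L'))\ge\phi'(1/q_2(L'))>0$. Thus $\Psi(x^k,z)\le C\phi'(1/q_k(L'))$ for some $C$ and all $k\ge2$. By (2.1) and (5.2), $\lim_kf(x^k)\le f(z)$. This extends to all $z\in\mathbb R^n_+$ by continuity.

*Second part.* Suppose that (5.2) fails for some $L$, and put $\xi_k=q_k(L)/2$. There is $c>0$ such that $\lambda_k\phi'(1/\xi_k)\ge c$ for all $k\ge1$. Let $R=1+(L+1)/c$. Take a smooth inf-compact $g$ on $\mathbb R_+$ with $g(t)=Lt$ on $[0,R]$ and $\min g=-1$, and put $f(x)=\sum_ig(x_i)$.

The unique minimizer of $Lt+\lambda_k\xi_k\phi(t/\xi_k)$ is $\xi_{k+1}$, and the minimum is at most $L\xi_k<L$. For $t\ge R$, convexity gives

$$g(t)+\lambda_k\xi_k\phi(t/\xi_k)\ge-1+(t-1)\lambda_k\phi'(1/\xi_k)\ge L .$$

The only run from $\xi_1(1,\dots,1)$ is therefore $x^k=\xi_k(1,\dots,1)$. It satisfies $f(x^k)>0>-n=\min f$. □

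**COROLLARY 5.4.**
*(i) If $\phi'$ is bounded above, as for $\phi(t)=t-1-\log t$ or $\phi(t)=(\sqrt t-1)^2$, a schedule is global for $\mathcal L$ if and only if $\inf_k\lambda_k=0$.*
*(ii) For $\phi(t)=t\log t-t+1$, a schedule is global for $\mathcal L$ if and only if $\limsup_kh_k/H_k=1$. In particular, $\lambda_k=1/k!$ is global, and no geometric schedule is.*

*Proof.* In case (i), $\phi'(1/q_k(L))$ lies between two positive constants for $k\ge2$. In case (ii), $\psi=\exp$, so $\lambda_k\phi'(1/q_k(L))=LH_{k-1}/h_k$. □

## 6. Conclusion

The compactness hypothesis in the global convergence theorem of [4] can be exchanged for a condition on the schedule, and the conditions obtained here are necessary as well as sufficient. Among the schedules $\lambda_k=\exp(-k^\alpha)$, the quadratic method needs $\alpha>0$ for semialgebraic objectives and $\alpha\ge1/2$ for continuous or smooth ones. The Kullback–Leibler method needs $\alpha>1$, even for smooth inf-compact objectives.

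Two restrictions remain. Theorem 3.2 is proved only for nonincreasing schedules, and the product in Theorem 4.4 is shown to be exact only for log-convex ones.

## 7. Appendix. Proof of Lemma 5.1

We use three standard facts [2, 17]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Near $0^+$, a semialgebraic function of one variable is either zero or a convergent Puiseux series with finitely many negative exponents.

By the first fact, the graph of $\hat\partial f$ is semialgebraic. If the lemma fails, the second fact gives semialgebraic maps $x(t)$ and $\zeta(t)\in\hat\partial f(x(t))$ on $(0,1)$ such that $\varepsilon(t)=f(x(t))-c$ satisfies

$$0<\varepsilon(t)<t,\qquad(1+\|x(t)\|)\,\|\zeta(t)\|<t\,\varepsilon(t).$$

By the third fact, for small $t$ the maps $x$ and $\varepsilon$ are differentiable and $t\|x'(t)\|\le C\|x(t)\|$ for some constant $C$. The leading exponent of $\varepsilon$ is at least $1$, so $t\varepsilon'(t)\ge\varepsilon(t)/2$ for small $t$.

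The subgradient inequality along the curve, applied on both sides of $t$, gives $\varepsilon'(t)=\langle\zeta(t),x'(t)\rangle$. Hence

$$\tfrac12\varepsilon(t)\le C\|\zeta(t)\|\,\|x(t)\|\le Ct\,\varepsilon(t),$$

which is impossible for small $t$. □
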